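# The Exact Worst-Case Price of Serving Every Agent in Tracking Hidden Markov Models over Noisy Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers a strongly connected network of agents that track a slowly varying Markov chain with $H$ states. The observations are conditionally independent with bounded log-likelihood ratios. The links are independent finite-alphabet memoryless channels with positive transition probabilities. As the drift parameter $\varepsilon$ vanishes, the least error probability of any one agent is asymptotic to $\kappa\,\varepsilon\log(1/\varepsilon)$, where $\kappa$ is determined by minimum cuts. We show that these individual optima can be incompatible, although all agents seek the same state, and we determine the worst-case loss exactly. Over all $H$-state models and all networks built from a channel $W$, the supremum of the factor by which some agent must exceed its own optimum is $C_2(W)/C_H(W)$. Here $C_H(W)$ is the best minimum Kullback–Leibler distance of a code with $H$ words. This factor never exceeds 4, and it equals $3/2$ for three states and binary symmetric links of any quality. The lower bound covers arbitrary interactive strategies. For $H\ge3$, trees are the only connected graphs with two-way links on which no choice of model and channels causes a loss.**

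***Index Terms*—Social learning, hidden Markov model, rare transitions, noisy networks, minimum cut, double counting.**

## I. Introduction and Background

A network that monitors a changing environment must notice that the state has moved and find out where it went. In social learning there is no fusion center. Each agent makes its own decision, using its observations and whatever its neighbors tell it.

We model the state by a Markov chain $\theta_i^\star$ on a set $\Theta$ of size $H\ge2$, with

$$\mathbb P[\theta_i^\star=a\mid\theta_{i-1}^\star=\theta]=\begin{cases}1-\varepsilon q_{\theta\theta}&a=\theta\\ \varepsilon q_{\theta a}&a\ne\theta,\end{cases}\tag{1}$$

where $q_{\theta a}\ge0$ and $q_{\theta\theta}=\sum_{a\ne\theta}q_{\theta a}$. The chain is irreducible and starts from its stationary distribution $p_s$, which does not depend on $\varepsilon$. We study the rare transitions regime $\varepsilon\to0$ and write $\lambda\triangleq\log(1/\varepsilon)$.

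Khasminskii and Zeitouni [1] proved that the error probability of the optimal centralized filter is asymptotic to an explicit multiple of $\varepsilon\lambda$. Khammassi et al. [2] showed that adaptive social learning [3], suitably tuned, has an error of the same order. They asked for the best constant available to a decentralized network. A decentralized filter that uses the transition matrix appears in [4], and the cost of decentralization for a static state is studied in [5], [6]. In these works, messages are delivered without error.

The question in [2] presupposes that one strategy can be best for the whole network. With ideal links this is true, since agents can forward everything they know. One might expect it to remain true with noisy links. All agents want the same information, and in multicast coding a rate that can be delivered to each receiver separately can be delivered to all of them at once [7].

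The objective of this work is to show that this expectation is false and to measure by how much. Proposition 1 gives the optimal constant of each agent when the network works for that agent alone. Theorem 1, the main result, gives the exact worst-case price of serving all agents together, for every channel in our class and every $H$. Theorem 2 identifies the two-way topologies on which this price never arises.

The obstruction is a form of double counting, known in social learning as data incest [8]. An agent may send strong confirmations on two links because it has two independent pieces of evidence for one state. It may also do so because it is copying one piece of evidence for another state. The receivers must tell these cases apart with exponentially high reliability, and doing so uses up the links.

The closest earlier work is by Ling and Scarlett [9], who bound the error exponent for sending one of finitely many messages from one source to one destination over a noisy network. Their max-flow bounds agree for two messages over pairwise reversible channels, and to within a factor of four in general. Proposition 1 is a cut-set result in the same spirit. The conflict between destinations that we study does not arise in their setting.

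Our proofs borrow several ideas. The quantity $C_2$ is Burnashev's [10], and the alternation of proposals and confirmations follows Yamamoto and Itoh [11]. The converse combines a change of measure, as in Lai [12], with a splicing of different executions of a protocol, as in Fischer, Lynch, and Merritt [13]. The binary formulas use Plotkin's counting argument [14].

## II. Assumptions

There are $K\ge2$ agents. At time $i$, agent $k$ observes $x_{k,i}$, which has likelihood $L_k(\cdot|\theta_i^\star)$. Let $D_k(a,\theta)$ be the Kullback–Leibler (KL) divergence $D(L_k(\cdot|a)\,\|\,L_k(\cdot|\theta))$. The first three assumptions are as in [2].

**Assumption 1 (Bounded log-likelihood ratios)** *The functions $\log[L_k(\cdot|a)/L_k(\cdot|\theta)]$ are bounded.* ■

**Assumption 2 (Statistical model)** *Given the state process, the observations are independent over time and across agents.* ■

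**Assumption 3 (Global identifiability)** *If $a\neq\theta$, then $\sum_kD_k(a,\theta)>0$.* ■

**Assumption 4 (Connectivity)** *The directed graph of links, with link set $\mathcal E$, is strongly connected.* ■

**Assumption 5 (Noisy links)** *Each link $e=(\ell,j)$, from $\ell$ to $j$, is a memoryless channel $W_e(y|u)$ with finite alphabets and positive entries, whose rows are not all equal. Its noise is independent of the states, the observations, and the other links.* ■

A *system* consists of the rates $q_{\theta a}$, the likelihoods, the graph, and the channels. It is held fixed as $\varepsilon\to0$.

At each time, every agent receives its observation and chooses an input for each outgoing link. It then receives the outputs of its incoming links and declares an estimate $\widehat\theta_{k,i}$. A *strategy* specifies these choices as arbitrary functions of everything the agent has seen and of an independent common random seed. It may depend on $\varepsilon$ and on the system, and memory is unrestricted. The error probabilities are

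$$p_{k,i}\triangleq\mathbb P[\widehat\theta_{k,i}\ne\theta_i^\star],\qquad p_k\triangleq\limsup_{i\to\infty}p_{k,i}.$$

## III. Noisy Links and Markov Chains

### A. Benchmarks and Main Result

For a positive function $G$ on ordered pairs of distinct states, let

$$\kappa[G]\triangleq\sum_{\theta}\sum_{a\ne\theta}\frac{p_s(\theta)\,q_{\theta a}}{G(a,\theta)}.\tag{2}$$

The optimal centralized error is $(\kappa[\sum_jD_j]+o(1))\,\varepsilon\lambda$ by [1, Theorem 1]. A jump from $\theta$ to $a$ occurs at rate $\varepsilon p_s(\theta)q_{\theta a}$, and the filter follows it once it has collected evidence $\lambda$.

For a channel $W$, let $\Delta(u,u')\triangleq D(W(\cdot|u)\,\|\,W(\cdot|u'))$, and define

$$C_H(W)\triangleq\max\ \min_{a\ne0,\ b\ne a}\ \mathbb E\,\Delta(U_a,U_b),\tag{3}$$

where the maximum is over joint laws of inputs $(U_0,\dots,U_{H-1})$. Such a law describes a column of a code with one idle word and $H-1$ words that announce jumps. Each announcement must be far from the idle word and from the other announcements. In particular, $C_2(W)=\max_{u,u'}\Delta(u,u')$. We write $\Delta_e$ for the function $\Delta$ of link $e$, and $C_e\triangleq C_2(W_e)$.

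Define the minimum cut

$$F_k(a,\theta)\triangleq\min_{S\ni k}\Big\{\sum_{j\in S}D_j(a,\theta)+\sum_{e\text{ entering }S}C_e\Big\},\tag{4}$$

where $S$ ranges over sets of agents. Let $\underline F_k$ be the same quantity with $C_H(W_e)$ in place of $C_e$, and let $\kappa_k\triangleq\kappa[F_k]$.

**Proposition 1 (Individual optimum)** *Under Assumptions 1–5, for each agent $k$, the infimum of $p_k$ over all strategies is $(\kappa_k+o(1))\,\varepsilon\lambda$.*

The strategy that attains this value may depend on $k$. The *price* of the system is

$$\rho\triangleq\limsup_{\varepsilon\to0}\ \inf_{\text{strategies}}\ \max_k\ \frac{p_k}{\kappa_k\,\varepsilon\lambda}.\tag{5}$$

By Proposition 1, $\rho\ge1$, with equality exactly when all agents can be asymptotically optimal at once.

**Theorem 1 (Price of serving every agent)** *Under Assumptions 1–5, the following statements hold.*

*(a) In every system, a single strategy achieves $p_k\le(\kappa[\underline F_k]+o(1))\,\varepsilon\lambda$ for all $k$. Consequently, $\rho\le\max_e C_2(W_e)/C_H(W_e)$.*

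*(b) For every $H\ge2$ and every channel $W$,*

$$\sup\rho=\frac{C_2(W)}{C_H(W)},\tag{6}$$

*where the supremum is over all systems with $H$ states in which every link is $W$.*

**Corollary 1 (Values of the price)** *Under the same assumptions:*

*(i) Every system has $\rho\le4$, and no smaller universal bound holds.*

*(ii) For a binary symmetric channel, (6) equals $2(H-1)/H$ for even $H$ and $2H/(H+1)$ for odd $H$, whatever the crossover probability.*

*(iii) The value (6) is 1 if and only if $W$ has inputs $u_0,\dots,u_{H-1}$ with $\Delta(u_a,u_b)=C_2(W)$ for all $a\ne0$ and $b\ne a$.*

### B. Two Lemmas

The proofs rest on one idea. A false alarm need not fool all agents in the same way, so cuts must be replaced by assignments of states to agents.

A *codebook* specifies, for every reference state $\theta$ and link $e$, a joint law of inputs $(U_e(a))_{a\in\Theta}$. Put $d_e^\theta(a,b)\triangleq\mathbb E\,\Delta_e(U_e(a),U_e(b))$. A *labeling* $m$ assigns a state $m_j$ to every agent $j$. Its cost is

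$$c^\theta(m)\triangleq\sum_{j:\,m_j\ne\theta}\Big[D_j(m_j,\theta)+\sum_{e=(\ell,j)}d^\theta_e(m_j,m_\ell)\Big].\tag{7}$$

**Lemma 1 (Achievability)** *Fix a codebook, a set $\mathcal K$ of agents, and positive functions $G_k$. Suppose that $c^\theta(m)\ge G_k(a,\theta)$ whenever $k\in\mathcal K$ and $m_k=a\ne\theta$. Then a single strategy achieves $p_k\le(\kappa[G_k]+o(1))\,\varepsilon\lambda$ for all $k\in\mathcal K$.*

*Proof:* Fix $\eta\in(0,1)$, and let $n=\lceil\lambda^{1/4}\rceil$ and $J=\lceil\lambda\rceil$. Throughout, $\varepsilon$ is small and $\alpha$ denotes positive constants independent of $\varepsilon$. Time is divided into epochs of length $T=n^2+O(n)$. Each epoch has a proposal phase and a confirmation phase.

*Proposal.* Let $\delta$ be half the smallest positive value among the $D_j(b,a)$. Using $n$ fresh observations, agent $j$ rejects state $a$ if its log-likelihood ratio of some $b$ against $a$ exceeds $n\delta$. Then, $K-1$ times, each agent sends its set of rejected states to its neighbors and merges the sets it decodes with its own. Each of the $H$ bits of a set is repeated $n$ times, using two inputs with different output laws. The agent's *candidate* is its only unrejected state, or a default state if there is not exactly one.

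If the state is constant during the phase, Markov's and Hoeffding's inequalities show that all candidates are correct with probability at least $1-e^{-\alpha n}$. Given the state process, the candidates of different epochs are independent. An agent's *reference* in an epoch is its most frequent candidate over the preceding $J$ epochs.

*Confirmation.* Round each law in the codebook to an empirical distribution with denominator $n$. This gives words $u_e^\theta(a)$ of length $n$ such that the sum of $\Delta_e$ over the letters of $u^\theta_e(a)$ and $u_e^\theta(b)$ is $nd_e^\theta(a,b)+O(1)$.

The phase has $n$ rounds of $n$ steps. An agent with reference $\theta$ starts with its candidate as its label. In each round it sends $u_e^\theta(\text{label})$ on every outgoing link $e$. An agent $j$ with label $a\ne\theta$ keeps that label if the observations $x$ and the received words $y_e$ of the round satisfy

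$$\sum_{\tau=1}^n\log\frac{L_j(x_\tau|a)}{L_j(x_\tau|\theta)}\ge nD_j(a,\theta)-n^{3/4},\tag{8}$$

$$\log\frac{W_e^n(y_e|u_e^\theta(a))}{W_e^n(y_e|u_e^\theta(b))}\ge nd_e^\theta(a,b)-n^{3/4}\tag{9}$$

for all incoming links $e$ and all $b\in\Theta$. Otherwise its label becomes $\theta$ for the rest of the epoch. The agent *confirms* $a\ne\theta$ if it ends the epoch with label $a$.

*Decision.* Let $N_k(a,\theta)=\lceil(1+\eta)\lambda/(TG_k(a,\theta))\rceil$. The maximum $N$ of these numbers is $O(\sqrt\lambda)$, so $N\le J/4$. Agent $k$ raises an alarm for $a$ at the end of an epoch if, for some $\theta$, it had reference $\theta$ and confirmed $a$ in each of the last $N_k(a,\theta)$ epochs. During epoch $r$, it declares the state named by its latest alarm in epochs $r-J,\dots,r-1$. If there is none, it declares its reference.

*Analysis of one epoch.* Condition on the state process and on the past, and suppose that all references equal $\theta$.

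If the state is $a\neq\theta$ throughout the epoch, then

$$\mathbb P[\text{all agents confirm }a]\ge1-e^{-\alpha\sqrt n}.\tag{10}$$

Indeed, while all labels equal $a$, each test compares a sum of $n$ independent bounded terms with a threshold $n^{3/4}-O(1)$ below its mean. There are $O(n)$ tests, so Hoeffding's inequality gives (10).

If the state is $\theta$ throughout the epoch, then for $k\in\mathcal K$,

$$\mathbb P[k\text{ confirms }a]\le\exp\{-T(G_k(a,\theta)-o(1))\}.\tag{11}$$

To see this, condition also on the candidates. Each label changes at most once. Hence there are at most $(n+1)^K$ label trajectories, and in each of them at least $n-K$ rounds leave the labeling unchanged.

In such a round, with labeling $m$, every agent with $m_j\ne\theta$ passes (8). It also passes (9) with $b=m_\ell$ on each incoming link $(\ell,j)$. These statistics are independent, and the exponential of each has mean one. By Markov's inequality, the conditional probability that the labeling stays unchanged is at most $\exp\{-nc^\theta(m)+(K+|\mathcal E|)n^{3/4}\}$. On a trajectory where $k$ confirms $a$, we have $m_k=a$ in every round. Multiplying over the unchanged rounds and summing over trajectories gives (11).

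*Steady-state error.* Call an epoch *settled* if the state is constant over it and the preceding $J$ epochs. A wrong reference in a settled epoch requires at least $J/2$ wrong candidates. This has probability at most $K2^Je^{-\alpha nJ/2}\le\varepsilon^2$. By (11), an alarm of agent $k$ at the end of $N$ consecutive settled epochs therefore has probability at most

$$N\varepsilon^2+H\varepsilon^{1+\eta-o(1)}\le\varepsilon^{1+\eta/2}.$$

Let time $i$ lie in a late epoch $r$. If there is no jump in epochs $r-3J,\dots,r$, the conditional error probability is at most $J\varepsilon^{1+\eta/2}+\varepsilon^2=o(\varepsilon)$. Two or more jumps in epochs $r-4J,\dots,r$ have probability $O((\varepsilon JT)^2)=o(\varepsilon)$.

In the remaining case, this longer window contains exactly one jump, from $\theta$ to $a$, in an epoch $s\ge r-3J$. Write $N_k=N_k(a,\theta)$, and suppose that $r>s+N_k$. Except with probability $O(Je^{-\alpha n})$, all candidates in the window outside epoch $s$ are correct. On that event, all references in epochs $s+1,\dots,s+N_k$ equal $\theta$. By (10), except with further probability $Ne^{-\alpha\sqrt n}$, agent $k$ raises an alarm for $a$ at the end of epoch $s+N_k$.

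Any later alarm names the candidate of its epoch, which is $a$. When the first alarm expires, the reference is $a$ as well. So the decision at time $i$ is correct. The exceptional probabilities decay faster than any power of $1/\lambda$, and their total contribution to $p_{k,i}$ is $o(\varepsilon)$.

Finally, at most $(N_k+1)T$ jump times have $r\le s+N_k$, and each has probability $\varepsilon p_s(\theta)q_{\theta a}$. Summing over $(\theta,a)$ gives $p_k\le((1+\eta)\kappa[G_k]+o(1))\,\varepsilon\lambda$. Let $\eta\to0$ sufficiently slowly. ■

For the converse, fix a strategy, a time $i$, a lag $t\le i$, and a state $\theta$. Draw the seed and the history of the network up to time $i-t$, conditionally on $\theta^\star_{i-t}=\theta$. From this history, run $H$ conditionally independent continuations of length $t$. In continuation $a$, called *world $a$*, the state is held at $a$.

Let $\mathbb Q_{\theta,t}$ be the resulting law. Let $u^a_{e,\tau}$ be the input of link $e$ at step $\tau$ of world $a$, and let $\widehat\theta_k^{\,a}$ be the final decision of agent $k$ in that world. Splitting the error event according to the last jump gives, for any fixed $A$ and any $i\ge A\lambda$,

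$$p_{k,i}\ge(1-o(1))\,\varepsilon\sum_\theta\sum_{a\ne\theta}p_s(\theta)q_{\theta a}\sum_{1\le t\le A\lambda}\mathbb Q_{\theta,t}[\widehat\theta_k^{\,a}\ne a].\tag{12}$$

Define the random distances $d_e(a,b)\triangleq\sum_{\tau=1}^t\Delta_e(u^a_{e,\tau},u^b_{e,\tau})$. For a set $S$ of agents and labels $m:S\to\Theta$, let

$$c(S,m)\triangleq t\sum_{j\in S}D_j(m_j,\theta)+\sum_{\substack{e=(\ell,j)\\ \ell,j\in S}}d_e(m_j,m_\ell)+t\sum_{e\text{ entering }S}C_e.\tag{13}$$

**Lemma 2 (Splicing)** *Fix $A>0$ and $\eta\in(0,1)$. If $p_{k,i}\le A\varepsilon\lambda$, $t\le A\lambda$, $k\in S$, and $m_k=a\ne\theta$, then*

$$\mathbb Q_{\theta,t}\big[\widehat\theta_k^{\,a}=a,\ c(S,m)\le(1-\eta)\lambda\big]=o(1),\tag{14}$$

*uniformly in the strategy, $i$, and $t$.*

*Proof:* Each world contains a copy of every agent. For $j\in S$, call the copy of $j$ in world $m_j$ the *real* agent $j$. For $j\notin S$, add a new copy, started from the same history, and call it real. This new copy draws its observations from $L_j(\cdot|\theta)$. Its incoming links are driven by the inputs of the real senders, with fresh noise. The new copies do not affect the worlds. Let $\mathbb Q$ be the law of the enlarged experiment.

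Define a second law $\widetilde{\mathbb Q}$ by changing only what the real agents $j\in S$ receive. Their observations are drawn from $L_j(\cdot|\theta)$ instead of $L_j(\cdot|m_j)$. Each incoming link $(\ell,j)$ is driven by the real agent $\ell$ instead of the copy of $\ell$ in world $m_j$.

Under $\widetilde{\mathbb Q}$, the real agents form an ordinary execution of the strategy in which the state stays at $\theta$. Since $\widehat\theta_k^{\,a}$ is the decision of the real agent $k$,

$$\widetilde{\mathbb Q}[\widehat\theta_k^{\,a}=a]\le\frac{p_{k,i}}{p_s(\theta)(1-\varepsilon q_{\theta\theta})^t}=O(\varepsilon\lambda).$$

The log-likelihood ratio $\log(d\mathbb Q/d\widetilde{\mathbb Q})$ is a sum of $O(t)$ bounded terms, one for each observation or link output received by a real agent in $S$. Reveal these variables in chronological order. Under $\mathbb Q$, the conditional mean of an observation term is $D_j(m_j,\theta)$. The conditional mean of a term for link $e=(\ell,j)$ is $\Delta_e(u_{e,\tau}^{m_j},u_{e,\tau}^{m_\ell})$ if $\ell\in S$, and is at most $C_e$ otherwise. Hence

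$$\log(d\mathbb Q/d\widetilde{\mathbb Q})\le c(S,m)+M,$$

where $M$ is the final value of a centered martingale with $\mathbb E M^2=O(t)$. The probability in (14) is therefore at most

$$e^{(1-\eta/2)\lambda}\,\widetilde{\mathbb Q}[\widehat\theta_k^{\,a}=a]+\mathbb Q[M>\eta\lambda/2]=O(\varepsilon^{\eta/2}\lambda+1/\lambda).\qquad■$$

### C. Proofs of the Main Statements

*Proof of Proposition 1:* For the lower bound, we may assume that $p_{k,i}\le A\varepsilon\lambda$ for a large fixed $A$. Apply Lemma 2 with a minimizing set $S$ in (4) and $m\equiv a$, so that $c(S,m)=tF_k(a,\theta)$. It gives

$$\mathbb Q_{\theta,t}[\widehat\theta_k^{\,a}\ne a]=1-o(1)\quad\text{for }t\le(1-\eta)\lambda/F_k(a,\theta).\tag{15}$$

Substitute this into (12) and let $\eta\to0$.

For the upper bound, fix $\theta$. Take inputs $u_e^\pm$ with $\Delta_e(u_e^+,u_e^-)=C_e$, and numbers $f_e^a\in[0,C_e]$ with $f_e^\theta=0$. Let $V_e$ be uniform on $(0,C_e)$. Set $U_e(a)=u_e^+$ if $V_e\le f_e^a$, and $U_e(a)=u_e^-$ otherwise. This codebook has $d_e^\theta(a,b)\ge\max\{f_e^a-f_e^b,0\}$.

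For any set $\mathcal E'\subseteq\mathcal E$, define the surplus

$$\sigma_j(a)\triangleq D_j(a,\theta)+\sum_{e\in\mathcal E'\text{ into }j}f_e^a-\sum_{e\in\mathcal E'\text{ out of }j}f_e^a.$$

Then every labeling satisfies

$$c^\theta(m)\ge\sum_jD_j(m_j,\theta)+\sum_{e=(\ell,j)\in\mathcal E'}(f_e^{m_j}-f_e^{m_\ell})=\sum_j\sigma_j(m_j).\tag{16}$$

The inequality holds because links into agents labeled $\theta$ contribute nonpositive terms to the middle expression.

Now add a source joined to each agent $j$ by an arc of capacity $D_j(a,\theta)$, and give link $e$ capacity $C_e$. Let $f^a$ be a maximum flow from the source to $k$, and take $\mathcal E'=\mathcal E$. Flow conservation gives $\sigma_j(a)\ge0$ for all $j$. The max-flow min-cut theorem gives $\sigma_k(a)\ge F_k(a,\theta)$. By (16), Lemma 1 applies with $\mathcal K=\{k\}$ and $G_k=F_k$. ■

*Proof of Theorem 1(a):* On each link, use a maximizing law in (3), with index 0 assigned to the reference state $\theta$. Given a labeling with $m_k=a\ne\theta$, let $S=\{j:m_j=a\}$. Each link entering $S$ contributes at least $C_H(W_e)$ to (7), so $c^\theta(m)\ge\underline F_k(a,\theta)$. Apply Lemma 1 to all agents. The bound on $\rho$ follows from $\underline F_k\ge F_k\min_e C_H(W_e)/C_2(W_e)$. ■

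*Proof of Theorem 1(b):* By part (a), it remains to construct systems whose price approaches the ratio in (6). Write $C=C_2(W)$, $C_H=C_H(W)$, and $\Theta=\{0,1,\dots,h\}$ with $h=H-1$. Let $q_{\theta a}=1$ for all $a\ne\theta$, so that $p_s$ is uniform.

Fix $\eta\in(0,1)$ and an integer $R>1/\eta$. Then fix an integer $n$ with

$$3C/n\le\eta/2,\qquad \xi\triangleq C^2/(n\eta^2)\le1/R.\tag{17}$$

*Step 1: The network.* Let $Z=\{1,\dots,R!\,n^2\}^h$. An *$a$-segment* is a set of $n$ points of $Z$ that agree outside coordinate $a$, and whose $a$-th coordinates form an interval $\{vn+1,\dots,vn+n\}$ with $v$ an integer. For $1\le r\le R$, divide $Z$ along coordinate $a$ into $rn$ slabs of equal thickness. Each slab is a disjoint union of $a$-segments.

The network has the following agents.

- There is a *sensor* $(a,x)$ for every $a\in\{1,\dots,h\}$ and $x\in\{1,\dots,R!\,n^2\}$.
- Each $z\in Z$ has a *mixer* and a *relay*. The mixer has incoming links from the $h$ sensors $(a,z_a)$, and one outgoing link $e_z$, which leads to the relay.
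- For every $a$, every $r$, and every choice of one $a$-segment in each of the $rn$ slabs, there is a *listener* $k$ of type $(a,r)$. It has incoming links from the relays of the set $Z_k$ of $rn^2$ chosen points.
- Every listener has a link to a *collector*. The collector has a link to a *hub*, and the hub has a link to every sensor.

This graph is strongly connected.

*Step 2: The observations.* Mixers, relays, the collector, and the hub have uninformative observations. Sensor $(a,x)$ observes a bit whose law is the same in all states other than $a$, with $D_{(a,x)}(a,0)=C$. Thus Assumption 3 holds.

A listener of type $(a,r)$ has $D_k(a,0)\le C$. For every other ordered pair of distinct states, it has $D_k(b,b')\ge H^2Rn^2C/\eta$. To arrange this, let it observe independent bits indexed by $\Theta$. Bit $b$ has mean $\gamma$ in state $b$, bit $a$ also has mean $\gamma$ in state $0$, and all other means equal $\gamma'\in(0,\gamma)$. Then $D_k(a,0)\le-\log(1-\gamma)$, while the other divergences tend to infinity as $\gamma'\to0$. Take $\gamma=1-e^{-C}$ and $\gamma'$ small enough.

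The points of $Z_k$ have distinct $a$-th coordinates. Hence $rn^2$ distinct sensors $(a,z_a)$ reach $k$ along link-disjoint paths. Every set $S\ni k$ either contains such a sensor or cuts its path. It follows that $F_k(a,0)\ge rn^2C$, and therefore

$$\kappa_k\le\frac{1+\eta}{Hrn^2C}.\tag{18}$$

*Step 3: A constraint on the words.* For small $\varepsilon$, choose a strategy and a large time $i$ such that $p_{k,i}\le(\rho+\eta)\kappa_k\varepsilon\lambda$ for all $k$. Put $t_0=\lambda/n^2$, and consider $\mathbb Q_{0,t}$ for $t\le t_0$. Define

$$\bar d(a,b)\triangleq\frac1{t|Z|}\sum_{z\in Z}d_{e_z}(a,b),\qquad g_a\triangleq\min_{b\ne a}\bar d(a,b).$$

For every realization of the worlds,

$$\frac1h\sum_{a=1}^hg_a\le C_H.\tag{19}$$

Indeed, take the empirical law of $(u^0_{e_z,\tau},\dots,u^h_{e_z,\tau})$ over $(z,\tau)$, and permute the last $h$ coordinates uniformly at random. Under the resulting law, every expectation in (3) is at least the left side of (19).

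*Step 4: Fooling a listener.* Fix a listener $k$ of type $(a,r)$ and a state $b\ne a$, possibly $b=0$. Give label $a$ to $k$ and to the relays of $Z_k$. Give label $b$ to the mixers of $Z_k$, to all sensors that feed them, and to the hub. Let $S$ be the set of labeled agents.

The only link entering $S$ comes from the collector. The only links inside $S$ that join different labels are the $e_z$ with $z\in Z_k$. The listener's observations cost at most $tC$.

A sensor has positive cost only if it has the form $(b,x)$. Coordinate $b$ is constant on each $a$-segment, so $S$ contains at most $rn$ such sensors. The $rn^2$ links that carry independent evidence for $a$ are thus fed by at most $rn$ sources of evidence for $b$. By (13) and (17),

$$c(S,m)\le t(rn+2)C+\sum_{z\in Z_k}d_{e_z}(a,b)\le trn^2\big(\eta/2+\bar d_k(a,b)\big),\tag{20}$$

where $\bar d_k(a,b)$ is the average of $d_{e_z}(a,b)/t$ over $Z_k$.

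Choose $k$ uniformly among the listeners of type $(a,r)$, independently of the worlds. Condition on the worlds, and take $b$ to attain the minimum that defines $g_a$. Then $\bar d_k(a,b)$ is an average of $rn$ independent variables in $[0,C]$, and its mean is $g_a$. By Chebyshev's inequality, it exceeds $g_a+\eta/2$ with probability at most $\xi$. Lemma 2, with a union bound over $b$, now gives

$$\mathbb E_k\,\mathbb Q_{0,t}[\widehat\theta_k^{\,a}\ne a]\ge\mathbb Q_{0,t}\Big[r\le\frac{(1-\eta)t_0}{t(g_a+\eta)}\Big]-\xi-o(1),\tag{21}$$

where $\mathbb E_k$ denotes the average over these listeners.

*Step 5: Averaging over time scales.* A strategy might favor different states at different times after a jump. The range of listener sizes $r$ prevents it from gaining in this way.

For $t_0/(\eta R)\le t\le t_0$, the threshold on $r$ in (21) is at most $R$. The number of admissible $r$ is then at least that threshold minus one. Sum (21) over $r$ and average over $a$. By convexity of $g\mapsto1/(g+\eta)$, together with (17) and (19),

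$$\frac1h\sum_{a=1}^h\sum_{r=1}^R\mathbb E_k\,\mathbb Q_{0,t}[\widehat\theta_k^{\,a}\ne a]\ge\frac{(1-\eta)t_0}{t(C_H+\eta)}-2-o(1).\tag{22}$$

On the other hand, (12) and (18) show that every listener of type $(a,r)$ satisfies

$$\sum_{t\le t_0}\mathbb Q_{0,t}[\widehat\theta_k^{\,a}\ne a]\le(1+o(1))\,\frac{(\rho+\eta)(1+\eta)\,t_0}{rC}.\tag{23}$$

Sum (22) over $t_0/(\eta R)\le t\le t_0$ and compare with (23). Dividing by $t_0$ and letting $\varepsilon\to0$ yields

$$\frac{(\rho+\eta)(1+\eta)(1+\log R)}{C}\ge\frac{(1-\eta)\log(\eta R)}{C_H+\eta}-2.$$

We have built such a system for every $\eta$ and every $R>1/\eta$. Letting $R\to\infty$ and then $\eta\to0$ proves (6). ■

*Proof of Corollary 1:* (i) Draw the $U_a$ independently and uniformly from a pair of inputs that attains $C_2$. This gives $C_H\ge C_2/4$.

Conversely, take a binary-input channel with $\Delta(0,1)=\beta\Delta(1,0)$ and $\beta\le1$, and let $h=H-1\geq2$. Among $h$ bits, at most $h^2/4$ unordered pairs differ. Averaging over ordered pairs of distinct nonzero indices gives $C_H\le(1+\beta)C_2\,h/(4(h-1))$. The ratio $\beta$ can be arbitrarily small, as the rows $(1/2,1/2)$ and $(\gamma,1-\gamma)$ show when $\gamma\to0$. Let $h\to\infty$ and apply (6).

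(ii) Here $\Delta(u,u')=C_2\mathbf 1\{u\ne u'\}$. Among $H$ bits, at most $\lfloor H^2/4\rfloor$ pairs differ. Therefore $C_H/C_2\le\lfloor H^2/4\rfloor/\binom H2$. A uniformly random binary vector of weight $\lfloor H/2\rfloor$ attains equality.

(iii) Since $\Delta\le C_2$, we have $C_H=C_2$ exactly when some law makes all the divergences in (3) equal to $C_2$ almost surely. ■

Two-word distances thus determine what the network can do for one agent, whatever the number of states. In the worst case, $H$-word distances determine what it can do for everyone. The two agree when $H=2$, and also for symmetric channels with at least $H$ symbols and equal crossover probabilities. Making binary symmetric links more reliable leaves the worst-case price unchanged.

For a fixed observation model, sufficiently good links do remove the loss. Suppose that $C_H(W_e)\ge\max_{a,\theta}\sum_jD_j(a,\theta)$ on every link. Then $\underline F_k=\sum_jD_j$, and Theorem 1(a) gives every agent the centralized constant of [1].

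## IV. Three-State Example

The networks in the proof of Theorem 1(b) are very large, but the conflict already occurs with three agents and three states $0,a,b$. Let an agent $s$ have links to agents $w$ and $k$, and let $w$ have a link to $k$. These three links are binary symmetric with $C_e=1$, and the reverse links are very weak. Table I gives the divergences.

**TABLE I: Divergences from state 0.**

| Agent $j$ | $D_j(a,0)$ | $D_j(b,0)$ |
|---|---|---|
| $s$ | 2 | 1 |
| $w$ | 0 | 1 |
| all others, including $k$ | 0 | 0 |

After a jump to $a$, agent $k$ needs both units of evidence held by $s$, so $s$ must use both outgoing links fully. After a jump to $b$, both $w$ and $k$ need the single unit held by $s$, so $s$ must again use both links fully. A binary word at maximal distance from the idle word is its complement. The two announcements must therefore nearly coincide, and a false alarm for $b$ at $s$ passes for twice as much evidence for $a$ at $k$.

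The next theorem makes this argument rigorous and shows that any cycle suffices.

**Theorem 2 (Role of cycles)** *Fix $H\ge3$ and a connected undirected graph, each of whose edges carries a link in both directions. Every system on this graph with $H$ states satisfying Assumptions 1–5 has $\rho=1$ if and only if the graph is a tree. If the graph has a cycle, binary symmetric links suffice to make $\rho>1$.*

*Proof:* Suppose first that the graph is a tree. For each $\theta$ and $a$, define recursively from the leaves

$$f^a_{(\ell,j)}=\min\Big\{C_{(\ell,j)},\ D_\ell(a,\theta)+\sum_{v\ne j}f^a_{(v,\ell)}\Big\},$$

where $v$ ranges over the neighbors of $\ell$. Use the codebook from the proof of Proposition 1 with these numbers. It does not depend on any target agent.

Given $k$, let $\mathcal E'$ consist of the links that point toward $k$. All surpluses are nonnegative. Let $S$ be the set of agents whose path to $k$ has no link with $f_e^a=C_e$. Expanding the recursion shows that

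$$\sigma_k(a)=\sum_{j\in S}D_j(a,\theta)+\sum_{e\text{ entering }S}C_e\ge F_k(a,\theta).$$

By (16), Lemma 1 applies to all agents with $G_k=F_k$. Hence $\rho=1$.

Now suppose that the graph has a cycle. Choose $s$ on it, with neighbors $w$ and $k$ on the cycle. Let $\Pi$ be the rest of the cycle, viewed as a path directed from $w$ to $k$ and including both endpoints. The links $e_1=(s,w)$, $e_2=(s,k)$, and those of $\Pi$ are binary symmetric with $C_e=1$. All other links are binary symmetric, and their values $C_e$ sum to at most $\gamma=1/40$.

Let all rates $q$ be positive. Choose Bernoulli observations as in Table I, giving $s$ a different parameter in each of the $H$ states. Link-disjoint paths show that $F_k(a,0)$, $F_k(b,0)$, and $F_w(b,0)$ are all at least 2.

Assume that $\rho=1$. Choose strategies and large times $i$ with $p_{j,i}\le(\kappa_j+o(1))\varepsilon\lambda$ for all $j$. By (15), the terms of (12) for agent $j$ with $t\le\lambda/F_j$ already contribute $(\kappa_j-o(1))\varepsilon\lambda$. The other terms therefore contribute $o(\varepsilon\lambda)$. It follows that there is a lag $t\in(\lambda/2,(1/2+\gamma)\lambda]$ for which

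$$\mathbb Q_{0,t}\big[\widehat\theta_k^{\,a}=a,\ \widehat\theta_k^{\,b}=b,\ \widehat\theta_w^{\,b}=b\big]\to1.$$

Consider the four labelings in Table II. The weak links add at most $\gamma\lambda$ to each cost.

**TABLE II: Labelings and their costs, excluding weak links.**

| Deciding agent | Labels on $S$ | Cost (13) |
|---|---|---|
| $k$ | $0$ on $s$; $a$ on $\Pi$ | $d_{e_1}(a,0)+d_{e_2}(a,0)$ |
| $k$ | $b$ on $s$; $a$ on $\Pi$ | $t+d_{e_1}(a,b)+d_{e_2}(a,b)$ |
| $w$ | $0$ on $s$; $b$ on $w$ | $t+d_{e_1}(b,0)$ |
| $k$ | $0$ on $s$; $b$ on $k$ | $t+d_{e_2}(b,0)$ |

By Lemma 2, with probability tending to one, all four costs exceed $(1-\gamma)\lambda$. Their sum then exceeds $3.9\lambda$.

However, $d_{e_1}$ and $d_{e_2}$ are Hamming distances, and three binary words of length $t$ have pairwise distances summing to at most $2t$. The four costs therefore sum to at most

$$7t+4\gamma\lambda\le(3.5+11\gamma)\lambda<3.8\lambda.$$

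This is a contradiction, so $\rho>1$. ■

## V. Concluding Remarks

Under Assumptions 1–5, the $\varepsilon\log(1/\varepsilon)$ law survives link noise, and each agent has an optimal constant given by minimum cuts. With three or more states, however, a network may have no strategy that is optimal for all of its agents. For a given channel and number of states, the worst-case loss is exactly $C_2/C_H$. It comes from the need to distinguish copied evidence from independent evidence, and it is absent on trees.

The achievability results use a common clock and knowledge of the likelihoods, the network, and $\log(1/\varepsilon)$. They do not use the rates $q_{\theta a}$. Two questions remain open: the full set of attainable vectors of constants on a given network with cycles, and whether a simple belief-averaging recursion can meet the bound of Theorem 1(a).
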